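# Logarithmic Regret for Bandits with Knapsacks with Budgets of Arbitrary Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known logarithmic regret bounds for general Bandits with Knapsacks require all budgets to grow in proportion. They deteriorate polynomially in the ratio of the largest budget $B_{\max}$ to the smallest budget $B_{\min}$. We remove this restriction. For any outcome distributions on $K$ arms, one parameter-free algorithm has regret $O(\ln B_{\max})$ against the optimal dynamic policy, uniformly over all budget vectors with a given nondegeneracy margin and $B_{\min}\ge K-1$. The threshold $K-1$ is exact, as linear regret is unavoidable below it. When $B_{\min}$ is at least logarithmic in $B_{\max}$, we also prove an explicit finite-time bound in which no ratio of budgets appears. Such a bound requires a logarithmic smallest budget, and its gap-dependent term cannot be improved in general.

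## 1. Introduction.

### 1.1. Motivation.

In the Bandits with Knapsacks (BwK) model of Badanidiyuru, Kleinberg and Slivkins [2], each action earns a reward and uses up resources. Play ends as soon as one resource runs out. Flajolet and Jaillet [4] proved that, under a nondegeneracy condition, regret can be logarithmic for any number of resources. Their theorem takes the budgets to be fixed multiples of one another. So does its improvement by Li, Sun and Ye [10], who remark that such an assumption might be inevitable for logarithmic regret.

The difficulty is that a small resource, worth very little in itself, can end the game while the large ones are still very valuable. We show that the assumption can nevertheless be dropped. We treat two cases:

- Case 1, where every budget is at least logarithmic in the largest one. Here the bounds are explicit.
- Case 2, where the budgets are unrelated. Some may stay constant while the others grow at arbitrary and different rates.

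### 1.2. Problem statement and contributions.

There are $K\ge2$ arms and $C$ resources, with known positive budgets $B=(B_1,\dots,B_C)$. Pulling arm $k$ returns a reward and $C$ amounts of consumption. This vector is drawn from an unknown distribution $\nu_k$ on $[0,1]^{1+C}$, independently of the past. A time horizon $T$, if there is one, is a resource consumed at one unit per round.

Let $\tau^*$ be the first round in which the total consumption of some resource exceeds its budget. The payoff is the sum of the rewards obtained before $\tau^*$. Let $\mathrm{ER}_{\mathrm{OPT}}$ be the largest expected payoff of a non-anticipating policy that knows $\nu=(\nu_k)_k$. The regret $R_B$ of an algorithm is $\mathrm{ER}_{\mathrm{OPT}}$ minus its expected payoff.

Write $\mu_k$ for the mean reward of arm $k$ and $A_{ik}$ for its mean consumption of resource $i$. As in [4], we make one standing assumption.

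**Assumption 1.** Every column of $A$ is nonzero.

For a reward vector $\rho$ and a budget vector $\beta>0$, consider the linear program and its dual
$$\mathrm{LP}(\rho,\beta):\qquad \max\{\rho^\top x: Ax\le\beta,\ x\ge0\}=\min\{\beta^\top y: A^\top y\ge\rho,\ y\ge0\}.$$
For $\epsilon\in(0,1/2]$, let $\mathcal X_\epsilon(B)=\prod_i[(1-\epsilon)B_i,(1+\epsilon)B_i]$. We call $B$ **$\epsilon$-nondegenerate** if a single vector $y$ is dual optimal for $\mathrm{LP}(\mu,\beta)$ at every $\beta\in\mathcal X_\epsilon(B)$.

This condition allows multiple optimal bases. It holds for some $\epsilon$ under the nondegeneracy assumptions of [4] or [10].

It is also generic at every scale. An optimal basis stays feasible on $\mathcal X_\epsilon(B)$ unless some row $a$ of its inverse satisfies $|a^\top B|<\epsilon\sum_i|a_i|B_i$. Let $B$ be uniform on any box $\prod_i[\bar B_i,2\bar B_i]$. Each of these finitely many events then has probability at most $4C\epsilon$, as one sees by conditioning on all coordinates except the one maximizing $|a_i|\bar B_i$.

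**Contributions.** Our algorithm takes only $K$ and $B$ as inputs. The main result, Theorem 3, is that for every $\nu$ and $\epsilon$,
$$R_B\le c(\nu,\epsilon)\ln(2+B_{\max})\quad\text{for all $\epsilon$-nondegenerate $B$ with } B_{\min}\ge K-1 .$$
Theorem 1 gives an explicit constant in Case 1. Theorem 2 gives a square-root bound for the same algorithm without any nondegeneracy. Theorem 4 shows that the threshold $K-1$ is exact and that the logarithmic threshold of Case 1 has the right order in $B_{\max}$. It also shows that the gap-dependent term of Theorem 1 is tight.

### 1.3. Literature review.

Let $\alpha=B_{\min}/B_{\max}$. Theorem 8 of Flajolet and Jaillet [4] gives regret $O(K^C\ln T/\bar\Delta)$, where $\bar\Delta$ is the smallest gap of a suboptimal basis. Its constant is polynomial in the inverse of a nondegeneracy parameter, which must be known and which is $O(\alpha)$ for fixed distributions. Their appendix lets the budget ratios converge to positive limits. They also treat budgets that are small relative to $T$ when every arm consumes every resource, so that time is redundant.

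Li, Sun and Ye [10] assume a unique nondegenerate optimum and need no prior knowledge. Their leading term is $O(KC\ln T/(\alpha^3\delta^2))$ for a gap $\delta$. Kumar and Kleinberg [7] extend this approach to replenishable resources. Sankararaman and Slivkins [12] obtain logarithmic regret against the best fixed distribution, with one resource besides time and one optimal arm. More recent fast rates assume known consumption and proportional capacities [16], or allow $\tilde O(\sqrt T)$ constraint violation [3].

The closest precedent for our uniformity is Slivkins [14]. His logarithmic bound does not depend on the budgets, but each arm has a private budget whose exhaustion removes only that arm. He also points out that the general bound of [2] is weak when one budget is small.

We use several existing ideas:

- the optimistic linear program [1, 4] and mean-dependent confidence intervals [2];
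- the decomposition of regret into reduced costs and leftover resources [10];
- corrections at geometrically spaced times [5] and decreasing safety stocks [7];
- the clipping of small estimation errors [13];
- simultaneous tolerances for linear programs [15];
- a fixed-point reduction of general perturbations to simpler ones, in the spirit of [11].

The new ingredients are an allocation rule whose corrections are all upward (Lemma 5) and a perturbation inequality that charges each error at the price of the resource concerned (Lemma 6).

**Organization.** Section 2 describes applications and Section 3 the algorithm. Sections 4 and 5 treat Cases 1 and 2. Section 6 contains the lower bounds. Two proofs are deferred to the Appendix.

**Notations.** Inequalities, minima and positive parts of vectors are coordinatewise. The $k$th column of $A$ is $A_k$, and $m_k=\max_iA_{ik}$. The smallest positive entry of $A$ is $q$. In Sections 4 and 6, $O(\cdot)$ hides only universal constants.

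## 2. Applications.

### 2.1. Online advertising.

A publisher displays ads over $T$ visits. Each click is charged to several budgets, such as those of a campaign and of the advertiser who runs it. Some budgets may be of order $T$, others of order $\sqrt T$, and others constant. Theorem 3 gives regret logarithmic in $T$ whenever they are nondegenerate and each can pay for $K-1$ clicks at the highest price.

### 2.2. Dynamic pricing with rare sales.

A seller has $B_1$ items and faces $T=\kappa B_1/\eta$ customers, where $\kappa\ge1$ is fixed and $\eta\in(0,1]$. Price $k$ sells with probability $\eta\lambda_k$, for fixed $\lambda_k\in(0,1]$. The general bounds of [4, 10] grow polynomially in $1/\eta$. Under nondegeneracy, Section 4 gives regret logarithmic in $B_1$, uniformly in $\eta$ and hence in $T$.

## 3. Algorithmic ideas.

### 3.1. Preliminaries.

We use a time-uniform Chernoff bound, proved in the Appendix.

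**Lemma 1.** Let $X_t\in[0,1]$ be adapted to a filtration $(\mathcal G_t)$. Put $S_n=\sum_{t\le n}X_t$ and $M_n=\sum_{t\le n}\mathbb E[X_t\mid\mathcal G_{t-1}]$, and let $Q\ge L\ge9$. With probability at least $1-10Qe^{-L/9}$,
$$|\sqrt{S_n}-\sqrt{M_n}|\le\sqrt L\quad\text{for all $n$ with }\min(S_n,M_n)\le Q.$$

The next lemma is the standard linear relaxation [2, 4].

**Lemma 2.** For any policy, let $n_k$ be the expected number of pulls of arm $k$ up to and including round $\tau^*$. Then $An\le B+\mathbf 1$, and the expected payoff is at most $\mu^\top n$. Hence $\mathrm{ER}_{\mathrm{OPT}}\le y^\top(B+\mathbf 1)$ for every $y\ge0$ with $A^\top y\ge\mu$.

*Proof.* The event $\{t\le\tau^*\}$ is determined before round $t$. The expected consumption and reward through $\tau^*$ are therefore $An$ and $\mu^\top n$. The consumption is at most $B+\mathbf 1$. ∎

Our explicit bounds depend on the following sensitivity data.

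**Definition.** Let $\mathcal X$ be a set of positive budget vectors. A triple $(y,g,Y)$ with $0\le y\le Y$ and $g\in\mathbb R_+^K$ is a **certificate for $\rho$ on $\mathcal X$** if, for all $\beta\in\mathcal X$ and all $0\le h\le g$:

1. $y$ is dual optimal for $\mathrm{LP}(\rho,\beta)$;
2. $\mathrm{LP}(\rho,\beta)$ and $\mathrm{LP}(\rho+h,\beta)$ have a common optimal solution;
3. $\mathrm{LP}(\rho+h,\beta)$ has a dual optimal solution that is at most $Y$.

Given a certificate, set
$$d=A^\top y-\rho,\qquad \Delta=d+g,\qquad v_k=\rho_k+\Big(\sum_iY_i\sqrt{A_{ik}}\Big)^2 .$$
Thus $d_k$ is the reduced cost of arm $k$, $\Delta_k$ is its gap, and $v_k$ plays the role of a variance. A certificate on $\mathcal X$ is also one on $\lambda\mathcal X$ for any $\lambda>0$. Only the first condition is a real restriction.

**Lemma 3.** For each $\rho\in[0,1]^K$ there is $\gamma\in(0,1]$, depending only on $(\rho,A)$, with the following property. Whenever $y$ satisfies condition 1 on a nonempty set $\mathcal X$, the triple $(y,\gamma\mathbf 1,(2/q)\mathbf 1)$ is a certificate on $\mathcal X$.

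*Proof.* There are finitely many bases. Dual feasibility of a basis is a closed condition on the rewards and does not involve $\beta$. Choose $\gamma$ so that each basis that is dual infeasible for $\rho$ remains so for $\rho+h$ when $0\le h\le\gamma\mathbf 1$. A primal and dual feasible basis of $\mathrm{LP}(\rho+h,\beta)$ is then optimal for both programs.

All rewards are at most $2$. So lowering a dual coordinate that exceeds $2/q$ to $2/q$ preserves feasibility and strictly reduces the cost. This gives condition 3 and $y\le(2/q)\mathbf 1$. ∎

### 3.2. Solution methodology.

Suppose that all resources are paced to run out together. Being one unit short of the smallest resource can then cost a fraction $1/B_{\min}$ of the whole payoff. Having one unit too many costs at most the price of that unit.

We exploit this asymmetry. The budgets are split over epochs of geometrically decreasing size, and each epoch receives a cushion large enough to absorb the error of the previous one. The corrected allocation therefore never falls below the proportional one. Each resource stops being corrected at its own epoch, when only a logarithmic amount of it is left.

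Set
$$H=\max(2,B_{\max}),\qquad L=36\ln(3KCH),\qquad W=4900KL,\qquad J=\lceil\log_2H\rceil .$$
Resource $i$ is **ample** if $B_i\ge9W$, and **scarce** otherwise. For an ample resource, define $u^j_i=2^{-j}u^0_i$ by
$$B_i=u_i^0+(1+\sqrt2)\sqrt{Wu_i^0}=\sum_{j\ge1}\Big(u_i^j+\sqrt{Wu_i^j}\Big).\tag{1}$$
It follows that
$$u_i^0\ge4W,\qquad \max\big(B_i/3,\ B_i-2.5\sqrt{WB_i}\big)\le u_i^0\le B_i .\tag{2}$$

The algorithm uses optimistic estimates $(\hat\mu,\hat A)$, specified in Section 4. Only ample resources appear in it. Scarce resources are handled in Section 5.

> **Algorithm UCB-Cushion.**
>
> Pull each arm until its total consumption of some resource reaches $4L$. Set $Z^0=0$. For each epoch $j=1,\dots,J$, proceed as follows.
>
> **Step-Allocate.** If $u_i^j<4W$, set $\beta_i^j=u_i^j$. Otherwise, set $\beta^j_i$ equal to $u_i^j$ plus the projection of $\sqrt{Wu_i^j}-Z_i^{j-1}$ onto $\big[0,2\sqrt{Wu_i^j}\big]$.
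>
> **Step-Play.** Start a clock at $s=0$ and repeat the following step until $s=1$.
>
> 1. Find $\hat x\in\arg\max\{\hat\mu^\top x:\hat Ax\le\beta^j,\ x\ge0\}$.
> 2. Set $\theta=\min(1-s,\,1/\|\hat x\|_1)$ and $p=\theta\hat x$. Increase $s$ by $\theta$.
> 3. Pull arm $k$ with probability $p_k$ and update the estimates. With the remaining probability, no arm is pulled and no round elapses.
>
> The *planned consumption* of a step is $\hat Ap$. Let $Z^j$ be the actual consumption of the epoch minus its planned consumption.
>
> Stop after epoch $J$, or earlier if some resource has less than one unit left.

After stopping, arms are pulled arbitrarily and we ignore their rewards. By construction,
$$u_i^j\le\beta_i^j\le\min\Big(2u_i^j,\ u_i^j+2\sqrt{Wu_i^j}\Big).\tag{3}$$

## 4. Ample resources.

In this section all resources are ample, unless stated otherwise.

**Specification of the algorithm.** Suppose that arm $k$ has been pulled $n$ times, with total reward $S$ and total consumption $S_i$ of resource $i$. Set
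$$\hat\mu_k=\min\Big(1,\frac{(\sqrt S+\sqrt L)^2}{n}\Big),\qquad \hat A_{ik}=\frac{(\sqrt{S_i}-\sqrt L)_+^2}{n}.$$
The value $\hat\mu_k$ is frozen the first time $S$ exceeds $H^2$.

The initialization uses at most $K(4L+1)\le W$ units of each resource. Afterwards every column of $\hat A$ is nonzero, so the optimistic program is bounded. The stopping rule ensures that no pull made before stopping ends the game.

**Regret analysis.** Let $a_t$ be the arm drawn at step $t$. Quantities indexed by $a_t$ are zero if no arm is drawn. Apply Lemma 1, with $Q=2H^2$, to the following sequences, each ended when the algorithm stops:

- (a) for each arm, its rewards until freezing, and its consumption of each resource;
- (b) for each $i$ and $j$, the consumption of resource $i$ from the start of epoch $j$ on, whose mean given the draw is $A_{ia_t}$;
- (c) for each $i$ and $j$, the numbers $\hat A_{ia_t}$ over the same steps, whose mean before the draw is $(\hat Ap)_i$.

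The condition $\min(S_n,M_n)\le Q$ always holds. Indeed, rewards sum to at most $H^2+1$, actual consumption to at most $H$, and planned consumption to at most $2H$.

Call a violation of one of the resulting inequalities a *failure*. There are at most $K(C+1)+2CJ\le4KCH$ sequences, so
$$\mathbb P[\text{some failure}]\le 80KCH^3(3KCH)^{-4}\le1/H .\tag{4}$$
Let $\mathcal T$ be the set of steps after the initialization that are not preceded by a failure. Membership in $\mathcal T$ is determined before the draw.

**Lemma 4.** Consider a step in $\mathcal T$ at which arm $k$ has previously been pulled $n-1$ times. Then $n\ge1+L/m_k$ and
$$0\le A_{ik}-\hat A_{ik}\le6\sqrt{\frac{A_{ik}L}{n}},\qquad 0\le\hat\mu_k-\mu_k\le6\sqrt{\frac{\mu_kL}{n}}+\frac{8L}{n}+\frac{2\mu_kL}{H}.$$

*Proof.* The initialization and (a) give $\sqrt{(n-1)m_k}\ge\sqrt{4L}-\sqrt L$, which is the first claim. By (a), both $\sqrt{A_{ik}}-\hat A_{ik}^{1/2}$ and, before freezing, $\sqrt{\hat\mu_k}-\sqrt{\mu_k}$ lie in $[0,2\sqrt{L/(n-1)}]$. The bounds follow because $n-1\ge n/2$.

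If $\hat\mu_k$ was frozen after $n_0$ pulls, then $\sqrt{n_0\mu_k}\ge H-\sqrt L\ge H/2$. Hence $\mu_k\le\hat\mu_k\le\mu_k(1+4\sqrt L/H)^2\le\mu_k(1+2L/H)$. ∎

We next show that the allocation rule accounts for all but $O(W)$ units of every resource, whatever its size.

**Lemma 5.** If there is no failure, then all $J$ epochs are completed, and $\sum_{j=1}^J(\beta_i^j+Z_i^j)\ge B_i-11W$ for every $i$.

*Proof.* Fix $i$ and write $u_j,\beta_j,Z_j$ for the $i$th coordinates.

*Actual and planned consumption.* Take a window of steps that begins with an epoch. Over this window, let $X$ be the actual consumption and $P$ the planned consumption. Let $M=\sum_tA_{ia_t}$ and $\hat M=\sum_t\hat A_{ia_t}$, and let $N_k$ be the number of pulls of arm $k$. By Lemma 4 and the Cauchy–Schwarz inequality,
$$0\le M-\hat M\le12\sum_k\sqrt{A_{ik}N_kL}\le12\sqrt{KLM}.$$
Thus $0\le\sqrt M-\hat M^{1/2}\le12\sqrt{KL}$. With (b) and (c), we obtain $|\sqrt X-\sqrt P|\le14\sqrt{KL}=\sqrt W/5$. Therefore
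$$|X-P|\le\tfrac25\sqrt{WP}+\tfrac1{25}W.\tag{5}$$

*The corrected epochs.* Let $\ell\ge0$ be the last index with $u_\ell\ge4W$. Then $u_\ell<8W$ and $\ell<J$. In an epoch $j\le\ell$ we have $P\le2u_j=4u_{j+1}$ and $u_{j+1}\ge2W$. So (5) gives $|X-P|\le\sqrt{Wu_{j+1}}$ throughout the epoch.

In particular $|Z_j|\le\sqrt{Wu_{j+1}}$, so the projection in Step-Allocate is never active. Telescoping and using (1), we get for $0\le j\le\ell$,
$$\sum_{l=1}^j(\beta_l+Z_l)=B_i-u_j-(1+\sqrt2)\sqrt{Wu_j}+Z_j.\tag{6}$$
Epoch $l$ consumes at most $\beta_l+Z_l$. The same computation applies to an unfinished epoch, with its current value of $X-P$ in place of $Z_j$. Consumption after the initialization therefore stays below $B_i-4W$ through epoch $\ell$.

*The remaining epochs.* Treat them as one window. Here $P\le u_\ell$, so (5) gives $|X-P|\le\frac12\sqrt{Wu_\ell}$. Also $|Z_\ell|\le\frac34\sqrt{Wu_\ell}$. By (6), consumption after the initialization never exceeds
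$$B_i-\big(1+\sqrt2-\tfrac54\big)\sqrt{Wu_\ell}\le B_i-2W .$$
At least $W$ units of each resource therefore always remain, and the algorithm does not stop early. Finally, since $u_J\le1$,
$$\sum_{j=1}^J(\beta_j+Z_j)\ge B_i-\big(1+\sqrt2+\tfrac54\big)\sqrt{Wu_\ell}-u_J\ge B_i-11W.\qquad∎$$

The next result is deterministic. It says that small errors cost nothing, and that larger errors cost only their excess over a threshold, valued at the prices $Y$.

**Lemma 6.** Let $u>0$ and $\epsilon\in[0,1]$, and let $(y,g,Y)$ be a certificate for $\rho$ on the box $[u,(1+\epsilon)u]$. Let $\hat\mu\ge\rho$, $0\le\hat A\le A$ and $\beta\ge u$. Put $E=A-\hat A$ and
$$e_k=\Big(\hat\mu_k-\rho_k-\frac{\Delta_k}8\Big)_++\Big(Y^\top E_k-\frac{\Delta_k}8\Big)_++Y^\top\Big(E_k-\frac\epsilon3A_k\Big)_+ .\tag{7}$$
If $\hat x$ maximizes $\hat\mu^\top x$ subject to $\hat Ax\le\beta$ and $x\ge0$, then
$$d^\top\hat x+y^\top(\beta-\hat A\hat x)\le4\sum_k\hat x_ke_k+4Y^\top\big(\beta-(1+\epsilon/3)u\big)_+ .$$

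*Proof.* *Step 1: perturbing rewards and budgets.* For $0\le h\le\Delta/4$ and $\beta'$ in the box, let $\Gamma(h,\beta')$ be the set of pairs $(x,z)$ such that
$$x\ge0,\quad Ax\le\beta',\quad y/2\le z\le Y,\quad A^\top z-\rho-h\ge d/4,\quad(\rho+h)^\top x=z^\top\beta' .$$
This set is convex, and $\Gamma$ has a closed graph.

To see that it is nonempty, write $h=h'/2+h''$ with $0\le h'\le g$ and $0\le h''\le d/4$. At budget $\beta'$, take $x$ optimal for both $\rho$ and $\rho+h'$, and take $y'\le Y$ dual optimal for $\rho+h'$. Put $z=(y+y')/2$. Then
$$A^\top z-\rho-h'/2\ge d/2,\qquad(\rho+h'/2)^\top x=z^\top\beta'.$$
Complementary slackness gives $d^\top x=0$, hence $h''^\top x=0$. So $(x,z)\in\Gamma(h,\beta')$.

*Step 2: separating the small errors.* Put $\eta=\min(\hat\mu-\rho,\Delta/8)$ and $\bar\beta=\min(\beta,(1+\epsilon/3)u)$. Let $F^0=\min(E,\epsilon A/3)$. Obtain $F$ by shrinking each column of $F^0$ so that $Y^\top F_k=\min(Y^\top F^0_k,\Delta_k/8)$. Then $0\le F\le E$ and
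$$\hat\mu_k-\rho_k-\eta_k+Y^\top(E_k-F_k)\le e_k.\tag{8}$$

*Step 3: absorbing the small errors.* Let $\mathcal D=\{x\ge0:Ax\le2u\}\times[y/2,Y]$. This set is nonempty and convex, and it is compact by Assumption 1. For $(x,z)\in\mathcal D$,
$$0\le\eta+F^\top z\le\Delta/4,\qquad u\le\bar\beta+Fx\le(1+\epsilon)u.$$
So $(x,z)\mapsto\Gamma(\eta+F^\top z,\bar\beta+Fx)$ maps $\mathcal D$ to nonempty convex subsets of $\mathcal D$ and has a closed graph. By Kakutani's theorem [6], such a correspondence has a fixed point $(x,z)$. The fixed point satisfies
$$(A-F)x\le\bar\beta,\qquad(A-F)^\top z-\rho-\eta\ge d/4,\qquad(\rho+\eta)^\top x=z^\top\bar\beta .$$

Since $\hat A\le A-F$, the vector $x$ is feasible for the optimistic program. Hence $\hat\mu^\top\hat x\ge\hat\mu^\top x\ge z^\top\bar\beta$. It follows that
$$\begin{aligned}\tfrac14\big[d^\top\hat x+y^\top(\beta-\hat A\hat x)\big]&\le\big((A-F)^\top z-\rho-\eta\big)^\top\hat x+z^\top(\beta-\hat A\hat x)\\&=z^\top(E-F)\hat x+(\hat\mu-\rho-\eta)^\top\hat x+z^\top\beta-\hat\mu^\top\hat x\\&\le\sum_k\hat x_ke_k+Y^\top(\beta-\bar\beta),\end{aligned}$$
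where the last line uses (8) and $z\le Y$. ∎

We now combine the last two lemmas. We allow a reference reward vector $\rho\le\mu$, which is needed in Section 5. Let $e_{k,t}$ be the value of (7) at step $t$.

**Lemma 7.** Let $0\le\rho\le\mu$ and $\epsilon\in[0,1]$, and let $(y,g,Y)$ be a certificate for $\rho$ on $[u^0,(1+\epsilon)u^0]$. The expected payoff is at least
$$y^\top B-(11W+1)\|y\|_1-4\sum_{i,j}Y_i\Big(2\sqrt{Wu_i^j}-\frac\epsilon3u_i^j\Big)_+-4\,\mathbb E\sum_{t\in\mathcal T}e_{a_t,t}.$$

*Proof.* Let $X$ be the total consumption vector over $\mathcal T$. The expected payoff is at least
$$\mathbb E\sum_{t\in\mathcal T}\rho^\top p_t=y^\top\mathbb E[X]-\mathbb E\sum_{t\in\mathcal T}d^\top p_t,$$
and these expectations are finite by Lemma 2.

For a step $t$ of epoch $j$, let $w_t=\theta_t(\beta^j-\hat A\hat x)\ge0$ be the allocation that the plan leaves unused. If there is no failure, Lemma 5 gives
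$$X+\sum_{t\in\mathcal T}w_t=\sum_j(\beta^j+Z^j)\ge B-11W\mathbf 1.$$
The left side is always nonnegative. By (4), its expectation is at least $B-(11W+1)\mathbf 1$. The expected payoff is therefore at least
$$y^\top B-(11W+1)\|y\|_1-\mathbb E\sum_{t\in\mathcal T}(d^\top p_t+y^\top w_t).$$

At each step in $\mathcal T$, apply Lemma 6 with $u=u^j$ and multiply by $\theta_t$. The claim follows from (3), from $\sum_t\theta_t\le1$ within each epoch, and from the fact that $\sum_kp_{t,k}e_{k,t}$ is the conditional mean of $e_{a_t,t}$. ∎

**Theorem 1.** Let $(y,g,Y)$ be a certificate for $\mu$ on $\mathcal X_\epsilon(B)$ with all $\Delta_k>0$. Suppose that $B_{\min}\ge9W/\epsilon^2$, or that all budgets are equal (of any size). Then
$$R_B=O\left(\ln(KCH)\left(\sum_{k=1}^K\Big[\frac{v_k}{\Delta_k}+\ln\Big(2+\frac{m_k}{\Delta_k}\Big)\Big]+\frac{K\|Y\|_1}{\epsilon}\right)\right).$$

*Proof.* If $B_{\min}\ge9W/\epsilon^2$, then (2) gives $[u^0,(1+\epsilon)u^0]\subset\mathcal X_\epsilon(B)$. If the budgets are equal and ample, then $u^0$ is a multiple of $B$, and the certificate holds on this box by scaling. If they are equal and scarce, Lemma 2 gives $R_B\le(9W+1)\|y\|_1$ for any algorithm, which suffices.

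In the first two situations, apply Lemmas 2 and 7 with $\rho=\mu$. It remains to bound the two sums in Lemma 7.

A term of the first sum vanishes unless $u_i^j<36W/\epsilon^2$. Summing the geometric series gives
$$\sum_j\Big(2\sqrt{Wu_i^j}-\frac\epsilon3u_i^j\Big)_+\le\frac{41W}\epsilon .\tag{9}$$

For the second sum, use Lemma 4 and the inequality $\sum_{n\ge1}(a/\sqrt n-b)_+\le a^2/b$, which follows by comparison with an integral. Over all pulls of arm $k$ in $\mathcal T$, the last two terms of (7) sum to at most
$$\frac{288Lv_k}{\Delta_k}+\frac{108L\|Y\|_1}{\epsilon}.\tag{10}$$
At the $n$th pull of arm $k$, the first term of (7) is at most
$$\Big(6\sqrt{\frac{\mu_kL}n}-\frac{\Delta_k}{16}\Big)_++\Big(\frac{8L}n-\frac{\Delta_k}{16}\Big)_++\frac{2\mu_kL}H .$$
Let $N_k$ be the total number of pulls of arm $k$ before stopping. Since $n\ge1+L/m_k$, these terms sum to at most
$$\frac{576L\mu_k}{\Delta_k}+8L\Big(\ln\frac{128m_k}{\Delta_k}\Big)_++\frac{2L\mu_kN_k}H.\tag{11}$$
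Finally, $A\,\mathbb E[N]\le B$, so $\sum_k\mu_k\mathbb E[N_k]\le y^\top B\le H\|y\|_1$. Adding up proves the theorem. ∎

The same lemmas give a bound that needs no nondegeneracy.

**Theorem 2.** Suppose that all resources are ample. Let $V$ be the value of $\mathrm{LP}(\mu,B)$, and let $y$ be dual optimal for $\mathrm{LP}(\mu,u^0)$. Then
$$R_B=O\Big(\sqrt{KLV}+\sum_iy_i\sqrt{KLB_i}+KL^2\Big).$$

*Proof.* Apply Lemmas 2 and 7 with $\epsilon=0$ and the certificate $(y,0,y)$. The terms not involving $e$ total $O(\sum_iy_i\sqrt{WB_i})$. By Lemma 4, the pulls of arm $k$ contribute
$$O\Big(\sqrt{L\mu_kN_k}+\sum_iy_i\sqrt{LA_{ik}N_k}+L\ln(1+m_kN_k)+L\mu_kN_k/H\Big).$$
Sum over $k$ and apply the Cauchy–Schwarz and Jensen inequalities, using $A\,\mathbb E[N]\le B$ and $\mu^\top\mathbb E[N]\le V\le H\|y\|_1$. ∎

By (2), $y^\top B\le3V$, so the middle term is at most $3V\sqrt{KL/B_{\min}}$. This recovers the worst-case rate of [2] up to logarithmic factors.

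**Applications.** The learner may multiply the consumption and the budget of resource $i$ by $B_{\min}/B_i$ without changing the game. After this *equalization*, Theorem 1 applies with $H=\max(2,B_{\min})$ and with no condition on the size of the budgets.

In the pricing problem of Section 2.2, all equalized means are $\eta$ times fixed numbers. Lemma 3 provides a certificate $(y,g,Y)$ for $\eta=1$, and $(y,\eta g,Y)$ is then a certificate for general $\eta$. The ratios $v_k/\Delta_k$ and $m_k/\Delta_k$ do not depend on $\eta$, which proves the claim made there.

Equalization also shows how Theorem 1 compares with [4, 10] when the budgets are proportional. The proof is in the Appendix.

**Corollary 1.** Let time be a resource with horizon $T\ge2$, let $B_{\min}=\alpha T$, and equalize. Suppose that every feasible basis attaining the optimum of $\mathrm{LP}(\mu,B)$ stays feasible on $\mathcal X_\epsilon(B)$. Suppose also that every other feasible basis loses at least $\bar\Delta T$, where $\bar\Delta\in(0,1]$. Then
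$$R_B=O\Big(K\ln(KCT)\Big(\frac{C^2}{\alpha^2\bar\Delta}+\frac C{\alpha\epsilon}\Big)\Big).$$
In the setting of [10], with their gap $\delta$, we have $R_B=O\big(K\ln(KCT)/(\alpha^2\delta)\big)$.

## 5. Arbitrary budgets.

We now allow scarce resources. In this section, constants may depend on $\nu$ and $\epsilon$, but never on $B$.

**Specification of the algorithm.** Run UCB-Cushion on the ample resources, with one additional rule. An arm is *retired* the first time it consumes a positive amount of a scarce resource, even during its initialization. From then on we set $\hat\mu_k=0$ and choose an optimal $\hat x$ with $\hat x_k=0$, so the arm is never pulled again. If all resources are ample, this is the algorithm of Section 4.

**Regret analysis.** Let $B$ be $\epsilon$-nondegenerate, with dual solution $y^0$. We begin by finding a gap between the sizes of the budgets. This gap is used only in the analysis.

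Put $\Theta=2K/(q\epsilon)$ and $D_l=36W\epsilon^{-2}\Theta^l$. One of the $C+1$ intervals $[D_l,D_{l+1})$, $0\le l\le C$, contains no budget. Let $D$ be its left endpoint, so that $D=O(L)$. Every resource is then either *small*, with $B_i<D$, or *large*, with $B_i\ge\Theta D$. Scarce resources are small, and large resources are ample.

Call an arm *minor* if it has positive mean consumption of some small resource. By Lemma 2, under any policy,
$$\mathbb E[\text{number of pulls of minor arms through }\tau^*]\le2KD/q=O(L).\tag{12}$$

Suppose that some arm is not minor, so that a large resource exists. Define the *reference program* as follows. Its rows are the ample resources. Its columns are the arms with positive mean consumption of some ample resource. Its rewards are $\rho_k=0$ for minor arms and $\rho_k=\mu_k$ for the others. Let $y$ equal $y^0$ on the large resources and $0$ on the small ones.

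**Lemma 8.** The vector $y$ is dual optimal for the reference program at every $\beta>0$ such that $|\beta_i-B_i|\le\epsilon B_i/2$ for all large $i$.

*Proof.* An arm that is not minor consumes only large resources, so $y$ is dual feasible.

Now work in the large coordinates. Let $\mathcal C$ be the cone generated by the columns of non-minor arms with $A_k^\top y^0=\mu_k$ and by the unit vectors of resources with $y_i^0=0$. It is closed and convex. By complementary slackness, it suffices to prove that $\beta\in\mathcal C$.

Take any $z$ with $|z_i-B_i|\le\epsilon B_i$ for all large $i$. Complete it with the values $B_i$ on the small resources, and solve the original program at this budget vector. The solution is complementary to $y^0$, and it gives weight at most $D/q$ to each minor arm. Let $w$ be the consumption of these minor arms. Then
$$z-w\in\mathcal C,\qquad0\le w_i\le KD/q\le\epsilon B_i/2 .$$

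If $\beta\notin\mathcal C$, there is a linear form $a$ that is nonpositive on $\mathcal C$ and has $a^\top\beta>0$. Choose $z_i=\beta_i+\operatorname{sign}(a_i)\,\epsilon B_i/2$. Then $a^\top(z-w)\ge a^\top\beta>0$, a contradiction. ∎

**Theorem 3.** For every $\nu$ satisfying Assumption 1 and every $\epsilon\in(0,1/2]$, there is a constant $c(\nu,\epsilon)$ such that UCB-Cushion satisfies
$$R_B\le c(\nu,\epsilon)\,\ln(2+B_{\max})$$
for every $\epsilon$-nondegenerate budget vector $B$ with $B_{\min}\ge K-1$.

*Proof.* If all arms are minor, then $\mathrm{ER}_{\mathrm{OPT}}=O(L)$ by (12), and we are done.

Otherwise, at most $K-1$ arms can consume a scarce resource, and each does so at most once. The total consumption of any scarce resource is thus at most $K-1\le B_{\min}$, so no scarce resource ends the game. Arms that consume no ample resource are retired during the initialization, almost surely. We may therefore restrict attention to the rows and columns of the reference program.

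The arguments of Section 4 apply to this restricted problem:

- Bound (4) is unchanged.
- Lemma 4 holds for all arms not yet retired, and $\hat A_k\le A_k$ holds on $\mathcal T$ for the retired ones too.
- Lemma 5 uses Lemma 4 only for the arms actually pulled, and it does not involve $\hat\mu$.
- Lemma 7 needs $\hat\mu\ge\rho$ on $\mathcal T$. This remains true because a retired arm is minor, so that $\rho_k=0$.

For a large resource, $B_i\ge36W/\epsilon^2$, and (2) gives $u_i^0\ge(1-\epsilon/2)B_i$. By Lemmas 8 and 3, $(y,\gamma\mathbf 1,(2/q)\mathbf 1)$ is a certificate for the reference program on $[u^0,(1+\epsilon/2)u^0]$. Only finitely many reference programs arise as $B$ varies. Hence $\gamma>0$ can be chosen to depend on $\nu$ alone.

Apply Lemma 7 with $\epsilon/2$ in place of $\epsilon$. Bounds (9) and (10) are $O(L)$. For arms that are not minor, (11) is $O(L)$ in expectation. For minor arms, the first term of (7) is at most $1$ per pull, so it totals $O(L)$ in expectation by (12). The expected payoff is therefore at least $y^\top B-O(L)$.

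On the other hand, $\mu_k\le A_k^\top y$ for every arm that is not minor. Lemma 2 and (12) then give
$$\mathrm{ER}_{\mathrm{OPT}}\le y^\top(B+\mathbf 1)+2KD/q=y^\top B+O(L).\qquad∎$$

## 6. Lower bounds.

The order $\ln B_{\max}$ in Theorem 3 is necessary, since adding an unused resource to a standard bandit problem does not affect the bound of Lai and Robbins [8]. We now turn to the two thresholds and to the constant in Theorem 1.

**Theorem 4.**

(a) Suppose there is a horizon $T$ and one other resource, with $B_1<K-1$. There are $K$ fixed instances, for which every budget vector is $\frac12$-nondegenerate, such that any algorithm has regret at least $(T-K)/K$ on one of them.

(b) Let $B_1\ge1$ and $n\ge B_1$ be integers, and let $T=4n$. There are two instances with $K=2$ and budgets $(B_1,T)$, both with the certificate $y=(0,1)$, $g=\mathbf 1$, $Y=(0,2)$ on $\mathcal X_{1/2}(B)$. Any algorithm has regret at least $Te^{-4B_1}/128$ on one of them.

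(c) Let $C=1$, let the budget $B$ be a positive integer, and let $p,\delta\in(0,1/4]$. There are $K$ instances on which Theorem 1 gives regret $O(K\ln(KB)/(p\delta))$. Any algorithm has regret at least $\frac{K-1}{16p\delta}\ln\frac{\delta^2B}K$ on one of them.

In part (b), Theorem 1 gives regret $O(\ln T)$ once $B_1$ exceeds a constant times $\ln T$. For $B_1\le(\ln T)/8$, regret is at least $\sqrt T/128$. The distributions in (b) depend on the budgets, so there is no conflict with Theorem 3.

*Proof.* In all three parts, every reward equals $1$.

(a) One arm consumes nothing of resource 1, and every other arm consumes one unit of it. The dual solution $(0,1)$ is optimal at all budgets, and the oracle earns $T$. Choose the free arm uniformly at random. With probability at least $1/K$, the first $K-1$ pulls all miss it, and the game is then over.

(b) Let $p=B_1/(8T)$. One arm consumes a Bernoulli($p$) amount of resource 1 and the other a Bernoulli($2p$) amount. The two instances differ by swapping the arms. Resource 1 is redundant in the linear program throughout $\mathcal X_{1/2}(B)$, which gives the certificate.

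Couple the outcomes using independent uniform variables $U_t$: an arm consumes a unit in round $t$ when $U_t$ is at most its mean. Always pulling the cheap arm then earns at least as much as the algorithm on every sample path.

Consider the sequence of arms that the algorithm would pull if it never observed any consumption of resource 1. In one of the two instances, its first $n$ terms contain the expensive arm at least $n/2$ times in expectation. For that instance, consider the event on which:

- one round $t\le n$, at which this sequence has the expensive arm, has $U_t\in(p,2p]$;
- $B_1$ rounds in $(n,2n]$ have $U_t\le p$;
- all other rounds up to $T$ have $U_t>2p$.

Since $np=B_1/32$, this event has probability at least
$$\frac{np}2\binom n{B_1}p^{B_1}(1-2p)^T\ge\frac1{64}\,32^{-B_1}e^{-B_1/2}\ge\frac{e^{-4B_1}}{64}.$$
On this event the cheap arm earns $T$, while the algorithm earns less than $T/2$.

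(c) This is the usual change-of-measure argument. Consumption is Bernoulli. In instance 1, arm 1 has mean $p$ and the others have mean $(1+\delta)p$. Instance $k\ge2$ changes the mean of arm $k$ to $(1-\delta)p$. Each instance has a certificate on $\mathcal X_{1/2}(B)$ with $g=\delta\mathbf 1$ and $Y=2/p$. Then $v_k\le6/p$, which gives the upper bound.

Write $p_l$ for the means, $p^*$ for their minimum, and $n_l$ as in Lemma 2. Since $\sum_lp_ln_l=B+1$, the regret is exactly $\sum_l(p_l/p^*-1)n_l$. Let $R$ be the largest regret over the $K$ instances. In instance 1, some arm $k\ge2$ has $n_k\le R/(\delta(K-1))$.

Let $G$ be the event that arm $k$ consumes at least $B/2$ units. The regret formula in instances 1 and $k$ gives
$$2R\ge\frac{\delta B}{4p}\big(\mathbb P_1[G]+\mathbb P_k[G^c]\big).$$
The Bretagnolle–Huber inequality [9, Theorem 14.2] states that $\mathbb P_1[G]+\mathbb P_k[G^c]\ge\frac12e^{-\mathrm{KL}(\mathbb P_1,\mathbb P_k)}$. By the chain rule,
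$$\mathrm{KL}(\mathbb P_1,\mathbb P_k)=n_k\,\mathrm{kl}\big((1+\delta)p,(1-\delta)p\big)\le8p\delta^2n_k\le z,\qquad z=\frac{8p\delta R}{K-1}.$$
Thus $e^{2z}\ge2ze^z\ge\delta^2B/(K-1)$, which proves the claim. ∎

## 7. Concluding remark.

Logarithmic regret does not require the budgets to be proportional. For fixed distributions, a smallest budget of $K-1$ is sufficient and in general necessary. For a bound that depends on the distributions only through a certificate, the threshold is of order $\ln B_{\max}$.

We do not know the best dependence of the latter threshold on $K$ and $\epsilon$, nor whether the term $K\|Y\|_1/\epsilon$ in Theorem 1 is tight. At degenerate budgets we obtain only Theorem 2. We have not tried to optimize the numerical constants.

## Appendix.

### A.1. Proof of Lemma 1.

Put $\ell=L/9\ge1$. For $|\lambda|\le1$ and $X\in[0,1]$ with mean $m$,
$$\mathbb E[e^{\lambda X}]\le1+(e^\lambda-1)m\le e^{(\lambda+\lambda^2)m}.$$
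So $\exp(\lambda(S_n-M_n)-\lambda^2M_n)$ is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-e^{-\ell}$ it stays below $e^\ell$ for all $n$.

Take a union bound over $\lambda=\pm\min(1,\sqrt{\ell/l})$ for the integers $1\le l\le5Q$. If $M_n\le4Q+1$, choose $l$ with $M_n\in[l-1,l]$. Then
$$|S_n-M_n|\le2\sqrt{l\ell}+\ell\le2\sqrt{M_n\ell}+3\ell .$$
With $a=|\sqrt{S_n}-\sqrt{M_n}|$, we also have
$$|S_n-M_n|\ge a\max(\sqrt{M_n},a)\ge\tfrac23a\sqrt{M_n}+\tfrac13a^2.$$
Hence $a\le3\sqrt\ell=\sqrt L$.

If $M_n>4Q+1$, apply this conclusion at the first index $n'$ with $M_{n'}>4Q$. It gives $\sqrt{S_n}\ge\sqrt{S_{n'}}>2\sqrt Q-\sqrt L\ge\sqrt Q$. The lemma claims nothing for such $n$. ∎

### A.2. Proof of Corollary 1.

A basis that is feasible throughout $\mathcal X_\epsilon(B)$ is nondegenerate at $B$. So every basis attaining the optimum is dual feasible, and the dual optimum $y$ is unique and remains optimal on the box.

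Let $0\le h\le(\bar\Delta/2)\mathbf 1$, and take a primal and dual feasible basis of $\mathrm{LP}(\mu+h,B)$. Since $0\le h^\top x\le\bar\Delta T/2$ on the feasible set, this basis is also optimal for $\mu$. It is therefore optimal for both reward vectors on the whole box. Its dual solution $y'$ for $\mu+h$ satisfies $\alpha T\|y'\|_1\le2T$. Thus $(y,(\bar\Delta/2)\mathbf 1,(2/\alpha)\mathbf 1)$ is a certificate. Theorem 1 and $v_k\le1+\|Y\|_1^2$ give the first bound.

If the optimum is unique, the same basis is also optimal for $\mu-h$, with dual solution $2y-y'\ge0$. We may then take $Y=2y$. Since $\|Y\|_1\le2/\alpha$, the factors $C^2$ and $C$ disappear.

In [10] the optimum is unique and nondegenerate. The quantity $\delta T$ is the least loss caused either by excluding an optimal arm or by subtracting the slack of a nonbinding constraint from the objective. Any other feasible basis sets to zero a variable that is basic at the optimum, so we may take $\bar\Delta=\delta$.

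Suppose that the optimal basis becomes infeasible somewhere in $\mathcal X_\epsilon(B)$. Then at some point of this box, its solution $x$ is feasible and has a basic variable equal to zero. The vector $x/(1+\epsilon)$ is feasible at $B$ and loses at most $2\epsilon T$. It either excludes an optimal arm or leaves slack at most $2\epsilon T$ in a nonbinding constraint. Hence $\delta\le4\epsilon$, so $\epsilon=\delta/5$ is admissible. This gives the second bound. ∎
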